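# Minimax Model Assessment and Selection under Unknown Trends and Seasonalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to assess and select models at the present time when the data distribution has followed an unknown pattern for an unknown length of time. A pattern of order $s$ is a solution of a linear recurrence of order $s$ with no exponentially growing modes. This covers polynomial trends, seasonal components with arbitrary unknown periods, and their products. If the pattern has held for the last $k$ periods, a polynomial-time procedure estimates the current risk of a model with error $O(s\sqrt{\log k/k})$. For a class of VC dimension $d$, minimizing an empirical risk with data-driven signed weights gives excess risk $O(s\sqrt{(d+\log k)/k})$. Both rates are minimax optimal up to constants for $3\le s\le k^{0.49}$. The procedures adapt to $k$ and to arbitrary deviations from the pattern. The key step is to show that every pattern is predicted exactly by a bounded filter of small Besov norm.

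## 1 Introduction

A deployed model is judged on today's distribution, while nearly all the available data come from earlier ones. Han, Huang and Wang (2024) showed how to handle this by averaging over a look-back window chosen from the data. Their window extends only as far as the past resembles the present. If the distribution oscillates, their error bound does not improve as history accumulates, even when the history determines the present exactly.

Their paper closes by asking for methods that detect trends and seasonalities automatically and so reach further into the past, and for an extension to infinite model classes. This paper answers both questions and determines how much such data are worth.

**Main contributions.** Up to a logarithmic term, $k$ periods of data following an unknown pattern of order $s$ are worth $k/s^2$ periods of data from the current distribution.

- (Model assessment) We give a polynomial-time estimator with an oracle inequality over all windows. Its bias depends on the distance to the nearest pattern of order $s$, rather than to a constant. No separation between frequencies is assumed.
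- (Model selection) A single weighting of the past works for a whole VC class. For regression we also obtain fast rates.
- (Optimality) We prove matching lower bounds, including the logarithm. We also show that no procedure can adapt to the order and the window simultaneously.

**Related works.** Adaptive windows for learning under drift are studied by Mazzetto and Upfal (2023), Han et al. (2024) and Huang and Wang (2025). Baby et al. (2025) use wavelet thresholding, which benefits from smooth trends but does not search for unknown periodicities. Brock and Nagler (2026) analyze weighted risk minimization over a given family of weights.

The closest work concerns signals of unknown shift-invariant structure, in a line started by Nemirovski (Juditsky and Nemirovski, 2009; Harchaoui et al., 2015; Ostrovskii et al., 2018; Ostrovskii, 2024). Suppose that a filter of length $k$ and Euclidean norm $\rho/\sqrt k$ reproduces the signal. The pointwise bound of Harchaoui et al. (2015) is then of order $\rho^4\sqrt{\log k/k}$, and that of Ostrovskii et al. (2018) is of order $(\rho^3+\rho^2\sqrt{\log k})/\sqrt k$. Ostrovskii (2024) nearly determined the minimax error *averaged over time*, and showed that filters using only the past need $\rho\asymp s$.

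At the present time point, these pointwise bounds are therefore at least quadratic in $s$. Passing from an optimal average error to a pointwise one through a Nikolskii inequality (Erdélyi, 2017) would give $s^{3/2}$. To our knowledge, the linear dependence proved here is new even for a scalar signal in Gaussian noise, with or without computational constraints.

We borrow several ideas. Fitting a filter through its residual, using that filters commute, and squaring a filter all come from the line of work above. Our window selection follows Goldenshluger and Lepski (2008) and Han et al. (2024). Lemma A.2 adapts the Christoffel function construction of Ostrovskii (2024). Products of notch filters of equal width appear in the extrapolation bound of Zhang (2026). The new ingredients are the use of a Besov norm and the construction in Theorem 3.1, whose notch widths follow the clustering of the frequencies.

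**Outline.** Section 2 states the problems. Sections 3 and 4 treat assessment and selection. Section 5 gives lower bounds, and Section 6 lists what remains open. Deferred proofs are in the appendices.

**Notation.** Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. A number is *dyadic* if it belongs to $\{1,2,4,\dots\}$. For an angle $\theta$, $|\theta|$ is its distance to $2\pi\mathbb Z$. For a function $F$ on the unit circle, $\|F\|_p$ is its $L^p$ norm under the uniform probability measure, $F'$ is its derivative in the angle, and
$$\nabla_bF(z)=F(e^{i\pi/b}z)-F(z).$$

## 2 Problem Setup

In each period $j\in[t]$ we observe $B\ge1$ samples $Z_{j,1},\dots,Z_{j,B}$ from a distribution $\mathcal P_j$. All samples are independent. A model $f\in\mathcal F$ has risk $L_j(f)=\mathbb E_{Z\sim\mathcal P_j}\ell(f,Z)$ in period $j$.

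**Problem 1 (Model assessment).** Estimate $L_t(f)$ for a given $f$.

**Problem 2 (Model selection).** Find $\widehat f\in\mathcal F$ with small $L_t(\widehat f)-\inf_{f\in\mathcal F}L_t(f)$.

The sequence $\{\mathcal P_j\}$ is arbitrary. Our bounds compare it with the following class.

**Definition 2.1 (Patterns).** Let $\mathcal Q_s$ be the set of real polynomials $Q(z)=\sum_iq_iz^i$ of degree at most $s$, with $Q(0)=1$ and no zeros in the open unit disc. Let $\mathcal X_Q$ be the set of real sequences $(x_j)_{j\in\mathbb Z}$ with $\sum_iq_ix_{j-i}=0$ for all $j$. A *pattern of order $s$* is an element of $\mathcal X_Q$ for some $Q\in\mathcal Q_s$.

Patterns are sums of terms $p(j)\rho^j\cos(\omega j+\gamma)$, where $p$ is a polynomial and $0<\rho\le1$. A trend of degree $r$ contributes $r+1$ to the order, and a sinusoid contributes $2$. The order $s$ is an input to our procedures. In Sections 3 and 4 we take it dyadic, since rounding it up changes only constants.

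## 3 Model Assessment

Problem 1 is the case $U_{j,i}=\ell(f,Z_{j,i})$ of the following problem.

**Problem 3 (Mean estimation).** Given independent variables $U_{j,i}$, $j\in[t]$, $i\in[B]$, with $\mathbb EU_{j,i}=\mu_j$, estimate $\mu_t$.

**Assumption 3.1 (Light tails).** There are $\sigma,M\ge0$ such that
$$\log\mathbb Ee^{\lambda(U_{j,i}-\mu_j)}\le\frac{\sigma^2\lambda^2}{2(1-M|\lambda|)}\qquad\text{whenever }M|\lambda|<1.$$

This holds with $M=0$ for Gaussian variables of variance $\sigma^2$, and with $(\sigma,M)=(1/2,0)$ for variables in $[0,1]$. It also holds for variables of variance at most $\sigma^2$ lying in an interval of length $3M$.

Let $y_j=B^{-1}\sum_iU_{j,i}$ and $\xi_j=y_j-\mu_j$. We measure the bias of a window of length $k$ by
$$\phi_s(t,k)=\inf_{Q\in\mathcal Q_s}\ \inf_{x\in\mathcal X_Q}\ \max_{t-k<j\le t}|\mu_j-x_j|.$$
Constants are patterns, so this is at most the bias $\max_{t-k<j\le t}|\mu_j-\mu_t|$ of Han et al. (2024).

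We identify weights $(w_\tau)$ with the polynomial $w(z)=\sum_\tau w_\tau z^\tau$, called a *filter*, and write
$$y[w]=\sum_\tau w_\tau y_{t-\tau}.$$
The same notation applies to other sequences. If $x\in\mathcal X_Q$, then $x[F]=0$ for every polynomial multiple $F$ of $Q$. In particular, $x[w]=x_t$ when $Q$ divides $1-w$.

We want a convex set that contains such a filter for every $Q$, yet is too small to fit noise. For dyadic $m$, put $n=s^2m$. Let $\|\cdot\|_{p,n}$ be the $L^p$ norm under the uniform distribution on the set $\Gamma_n$ of $4n$-th roots of unity. Define
$$\|w\|_\star=m\|w\|_{1,n}+\sum_{b=2m,4m,\dots,2n}\sqrt{mb}\,\|\nabla_bw\|_{1,n},$$
$$\mathcal W_m=\Big\{w=\sum_{m/A<\tau\le n}w_\tau z^\tau:\ w_\tau\in\mathbb R,\ \ \|w\|_{\infty,n}\le A,\ \ \|w\|_\star\le A\Big\}.$$

The norm $\|\cdot\|_\star$ is a discretized norm of the Besov space $B^{1/2}_{1,1}$. It charges about $\sqrt{m\beta}$ for a bump of height one and width $\beta\in[1/n,1/m]$ on the circle. Informally, a trend of degree $s$ needs one bump of width $s^2/n$, while $s$ well-separated frequencies need $s$ bumps of width $1/n$. Both cost $O(1)$. The next theorem, proved in Appendix A.1, shows that no configuration costs more.

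**Theorem 3.1 (Predictive filters).** There is a universal constant $A\ge8$ with the following property. For all dyadic $s$, all dyadic $m\ge A$ and all $Q\in\mathcal Q_s$, there exists $w\in\mathcal W_m$ such that $Q$ divides $1-w$.

Fix this $A$. To show that $\mathcal W_m$ cannot fit noise, define
$$S_m(z)=\sum_{\tau=1}^m\xi_{t-\tau}z^{-\tau},\qquad S_b(z)=\sum_{b/2<\tau\le b}\frac{\xi_{t-\tau}z^{-\tau}}{e^{i\pi\tau/b}-1}\quad(b=2m,4m,\dots,2n),$$
$$\Xi_m=\max_{b=m,2m,\dots,2n}\ \max_{z\in\Gamma_n}\frac{|S_b(z)|}{\sqrt{mb}}.$$
The following lemma is proved in Appendix A.2.

**Lemma 3.1.** Let $v,w\in\mathcal W_m$ and $u=v(1-w)$. Then $\sum_\tau|u_\tau|\lesssim\sqrt s$ and $|\xi[u]|\lesssim\Xi_m$.

Since $0\in\mathcal W_m$, the lemma also covers $u=v$. We choose the filter whose residuals look smallest to every other filter:
$$\widehat w_m\in\operatorname*{argmin}_{w\in\mathcal W_m}\ \max_{v\in\mathcal W_m}\big|y[v(1-w)]\big|,\qquad\widehat\mu_m=y[\widehat w_m].\tag{3.1}$$
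This uses only data from the last $k_m=2s^2m+1$ periods.

**Lemma 3.2 (Bias-variance bound).** If $k_m\le t$, then $|\widehat\mu_m-\mu_t|\lesssim\sqrt s\,\phi_s(t,k_m)+\Xi_m$.

*Proof.* Fix $Q\in\mathcal Q_s$ and $x\in\mathcal X_Q$. Let $\varepsilon=\max_{t-k_m<j\le t}|\mu_j-x_j|$ and $e=y-x$. By Lemma 3.1,
$$R:=\max_{v,w\in\mathcal W_m}|e[v(1-w)]|\lesssim\sqrt s\,\varepsilon+\Xi_m.$$
Let $w^*$ be given by Theorem 3.1, and write $\widehat w=\widehat w_m$. For every $v$ we have $x[v(1-w^*)]=0$, so the objective in (3.1) is at most $R$ at $w^*$. The same then holds at $\widehat w$, and taking $v=w^*$ gives $|y[w^*(1-\widehat w)]|\le R$.

Since $x[(1-w^*)(1-\widehat w)]=0$,
$$x_t-y[\widehat w]=x[w^*(1-\widehat w)]-e[\widehat w]=y[w^*(1-\widehat w)]-e[w^*(1-\widehat w)]-e[\widehat w].$$
Hence $|\widehat\mu_m-\mu_t|\le3R+\varepsilon$. Take the infimum over $Q$ and $x$. ∎

It remains to choose $m$. We add the candidate $m=1$, with $\widehat w_1=1$, $\widehat\mu_1=y_t$, $k_1=1$ and $\Xi_1=|\xi_t|$. For a sufficiently large universal constant $C_0$, set
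$$\Lambda_m=\log(2k_m/\delta),\qquad\psi(m)=C_0\Big(\sigma\sqrt{\frac{\Lambda_m}{Bm}}+\frac{M\Lambda_m}{Bm}\Big).$$

> **Algorithm 1: Adaptive Filtering for Mean Estimation**
>
> **Input:** batch means $y_1,\dots,y_t$, order $s$, parameters $\sigma,M,\delta$.
>
> 1. Let $\mathcal M=\{1\}\cup\{\text{dyadic }m\ge A:k_m\le t\}$. Compute $\widehat\mu_m$ for all $m\in\mathcal M$.
> 2. Compute $\widehat\phi(m)=\max_{m'\in\mathcal M,\ m'\le m}\big(|\widehat\mu_m-\widehat\mu_{m'}|-\psi(m)-\psi(m')\big)_+$.
> 3. Choose $\widehat m\in\operatorname{argmin}_{m\in\mathcal M}\{\widehat\phi(m)+\psi(m)\}$.
>
> **Output:** $\widehat\mu=\widehat\mu_{\widehat m}$.

**Theorem 3.2 (Oracle inequality).** Let Assumption 3.1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$,
$$|\widehat\mu-\mu_t|\lesssim\min_{k\in[t]}\left\{\sqrt s\,\phi_s(t,k)+\sigma s\sqrt{\frac{\log(2k/\delta)}{Bk}}+\frac{Ms^2\log(2k/\delta)}{Bk}\right\}.$$

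In the following examples the loss lies in $[0,1]$, $B=1$, and $\delta$ is fixed.

**Example 3.1 (Seasonality after a change point).** Suppose that the means follow a pattern of order $s$ over the last $K\ge2$ periods and are arbitrary before that. The error is $O(s\sqrt{\log K/K})$, without knowledge of $K$, the periods or the amplitudes. In contrast, the rolling-window bound is of constant order already for $\mu_j=\frac12+\frac14(-1)^j$.

**Example 3.2 (Population dynamics).** Let $\mathcal P_j$ be a mixture of $s$ unknown subpopulations with proportions $\pi_j$. Suppose that $\pi_{j+1}=\pi_j\Pi$ for an unknown invertible stochastic matrix $\Pi$. By the Cayley–Hamilton theorem, the risk of every model is a pattern with $Q(z)=\det(I-z\Pi)$. The error is $O(s\sqrt{\log t/t})$, with no mixing assumption.

**Example 3.3 (Evolving seasonality).** Let $\mu_j=\sum_{l=1}^ra_l(j/t)\cos(\omega_lj+\gamma_l)$, where each $a_l$ has a bounded derivative of order $\beta$. Taylor's theorem gives $\phi_s(t,k)=O((k/t)^\beta)$ for $s\ge2r\beta$. For fixed $s$, the error is $O((\log t/t)^{\beta/(2\beta+1)})$, uniformly over the frequencies.

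The last ingredient in the proof of Theorem 3.2 is the selection lemma of Han et al. (2024). We include its short proof.

**Lemma 3.3.** Suppose that $|\widehat\mu_m-\mu_t|\le\beta(m)+\psi(m)$ for all $m\in\mathcal M$, where $\beta\ge0$ is non-decreasing. Then $|\widehat\mu-\mu_t|\le3\min_{m\in\mathcal M}\{\beta(m)+\psi(m)\}$.

*Proof.* Fix $m$. The triangle inequality gives $\widehat\phi(m)\le2\beta(m)$, so
$$\widehat\phi(\widehat m)+\psi(\widehat m)\le2\beta(m)+\psi(m).$$
If $m\le\widehat m$, then $|\widehat\mu-\widehat\mu_m|\le\widehat\phi(\widehat m)+\psi(\widehat m)+\psi(m)\le2\beta(m)+2\psi(m)$, and the claim follows. If $m>\widehat m$, then $|\widehat\mu-\mu_t|\le\beta(m)+\psi(\widehat m)\le3\beta(m)+\psi(m)$. ∎

Appendix A.3 bounds $\Xi_m$ and completes the proof.

**Remark 3.1 (Computation).** The set $\mathcal W_m$ is symmetric and is described by $O(n\log(2s))$ second-order cone constraints. The expression $y[v(1-w)]$ is affine in each filter. Dualizing the inner maximum turns (3.1) into a second-order cone program of size polynomial in $t$. Solving it to accuracy $\epsilon$ adds $\epsilon$ to the bound in Lemma 3.2.

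**Remark 3.2 (Forecasting).** For $m\ge A$, the estimate $\widehat\mu_m$ uses only lags greater than $m/A$. Suppose that data are available only up to period $t-h$, where $h\ge1$. Restricting $\mathcal M$ to $m\ge Ah$ gives Theorem 3.2, and Theorem 4.1 below, with the minimum taken over $5As^2h\le k\le t$. Thus the same rates hold for forecasts at horizons up to order $k/s^2$.

## 4 Model Selection

### 4.1 Infinite Model Classes

**Assumption 4.1 (Bounded VC class).** The loss takes values in $[0,1]$, and $\{\ell(f,\cdot):f\in\mathcal F\}$ has pseudo-dimension at most $d$, where $d\ge1$. Suprema over $\mathcal F$ are measurable.

For binary classification with the zero-one loss, $d$ is the VC dimension of $\mathcal F$. Regard $y_j(f)=B^{-1}\sum_i\ell(f,Z_{j,i})$ as a vector indexed by $f$. Run Algorithm 1 with the absolute values in (3.1) and Step 2 replaced by the supremum norm over $\mathcal F$, and with
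$$\psi(m)=C_0\sqrt{\frac{d+\Lambda_m}{Bm}}.$$
This produces a single filter $\widehat w=\widehat w_{\widehat m}$ and a weighted empirical risk $\widehat L(f)=\sum_\tau\widehat w_\tau y_{t-\tau}(f)$. Define
$$\phi_s^{\mathcal F}(t,k)=\inf_{Q\in\mathcal Q_s}\ \sup_{f\in\mathcal F}\ \inf_{x\in\mathcal X_Q}\ \max_{t-k<j\le t}|L_j(f)-x_j|.$$

**Theorem 4.1 (Oracle inequality).** Let Assumption 4.1 hold. With probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}|\widehat L(f)-L_t(f)|\lesssim\min_{k\in[t]}\left\{\sqrt s\,\phi^{\mathcal F}_s(t,k)+s\sqrt{\frac{d+\log(2k/\delta)}{Bk}}\right\}.$$
The same bound holds for $L_t(\widehat f)-\inf_{\mathcal F}L_t$, for any minimizer $\widehat f$ of $\widehat L$.

The proof is in Appendix B.1. The cost of not knowing the pattern is the term $\log k$, which is added to $d$ rather than multiplying it.

### 4.2 Fast Rates for Regression

We now take the regression setting of Han et al. (2024).

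**Assumption 4.2 (Bounded regression).** A sample is $Z=(X,Y)$ with $|Y|\le1$, and $X$ has the same law $P$ in every period. The class $\mathcal F$ is finite, $|f|\le1$ for all $f\in\mathcal F$, and $\ell(f,Z)=(f(X)-Y)^2$.

Let $f_j^*$ be the regression function in period $j$, and let $\|\cdot\|_P$ be the norm of $L^2(P)$. Define
$$\phi_s^*(t,k)=\inf\ \max_{t-k<j\le t}\|f_j^*-g_j\|_P.$$
The infimum is over $Q\in\mathcal Q_s$ and sequences $(g_j)_{j\in\mathbb Z}$ in $L^2(P)$ with $\sum_iq_ig_{j-i}=0$ for all $j$.

> **Algorithm 2: Min-Max Model Selection**
>
> **Input:** class $\mathcal F$, data, order $s$, confidence level $\delta$.
>
> Set $\delta'=\delta/(2|\mathcal F|^2)$ and $\gamma=\log(2/\delta')/(Bt)$. For each ordered pair $(f,f')$:
>
> 1. Compute $\widehat D^2=\frac2{Bt}\sum_{j,i}(f-f')^2(X_{j,i})+14\gamma$.
> 2. Run Algorithm 1 on $U_{j,i}=\ell(f,Z_{j,i})-\ell(f',Z_{j,i})$, with order $2s$ and parameters $(4\widehat D,\,8/3,\,\delta')$. Call the result $\widehat\Delta(f,f')$.
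>
> **Output:** $\widehat f\in\operatorname{argmin}_f\max_{f'}\widehat\Delta(f,f')$.

Min-max rules of this kind appear in Audibert and Catoni (2011).

**Theorem 4.2 (Fast rate).** Let Assumption 4.2 hold. With probability at least $1-\delta$,
$$\|\widehat f-f_t^*\|_P-\min_{f\in\mathcal F}\|f-f_t^*\|_P\lesssim\min_{k\in[t]}\left\{\sqrt s\,\phi_s^*(t,k)+s\sqrt{\frac{\log(2k|\mathcal F|/\delta)}{Bk}}\right\}.$$

The proof is in Appendix B.2. If $f_t^*\in\mathcal F$ and the regression functions have followed a pattern for $K$ periods, the excess risk is $O\big(s^2\log(2K|\mathcal F|/\delta)/(BK)\big)$. Taking $s=1$ and $g_j=f_t^*$ recovers the tournament bound of Han et al. (2024) for equal batch sizes, without the factor that comes from the number of rounds.

## 5 Lower Bounds

Let $\mathfrak R_{\rm assess}$ be the minimax value of $\mathbb E|\widehat\mu-\mu_t|$ over all mean sequences with $\phi_s(t,t)=0$. The observations may be either $N(\mu_j,1)$ or $\pm1$-valued; the results hold in both models.

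For a class $\mathcal F$ of binary classifiers with VC dimension $d\ge1$, let $\mathfrak R_{\rm select}$ be the minimax expected excess zero-one risk at time $t$, over all $\{\mathcal P_j\}$ with $\phi_s^{\mathcal F}(t,t)=0$.

**Theorem 5.1 (Minimax rates).** If $3\le s\le t^{0.49}$, then
$$\mathfrak R_{\rm assess}\asymp s\sqrt{\frac{\log t}{Bt}},\qquad\mathfrak R_{\rm select}\asymp\min\left\{1,\ s\sqrt{\frac{d+\log t}{Bt}}\right\}.$$
For all $3\le s\le\sqrt t$, the upper bounds hold as stated, and the lower bounds hold with $\log(1+t/s^2)$ in place of $\log t$.

Two further features of Theorem 3.2 cannot be removed.

**Proposition 5.1.** Let the observations be $N(\mu_j,1)$, let $s\ge3$, and fix any estimator.

(a) For some mean sequence with $\phi_s(t,t)\lesssim\sqrt{\log(2t)/(Bs)}$, its error is at least $1/(2\sqrt B)$ with probability at least $1/4$.

(b) Let $s^2\le k\le t$. For some mean sequence that is either a polynomial of degree less than $s$ or zero on the last $k$ periods, its error is $\gtrsim s/\sqrt{Bk}$ with probability at least $1/4$.

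Part (a), with $t=s^3$, shows that the factor $\sqrt s$ on the bias cannot be reduced below order $\sqrt{s/\log s}$. Part (b), with $k=s^2$, large $s$ and $t\to\infty$, shows that no estimator satisfies Theorem 3.2 for orders $1$ and $s$ at once. This is why the order is an input. The proofs are in Appendix C.

## 6 Discussions

We determined the value of historical data that follow unknown trends and seasonalities, and gave procedures that attain it. Several questions remain. First, when $s=t^{1/2-o(1)}$, our upper and lower bounds can differ by a factor of order up to $\sqrt{\log t}$. Second, the weights in Theorem 4.1 are computable in time polynomial in $t$ and $|\mathcal F|$ for finite classes, but we make no computational claim for infinite ones. Third, we assumed equal batch sizes; very uneven batches would act like missing data. Finally, our constants are large and we report no experiments, so practical use would require calibrating $A$ and $C_0$.

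## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 3.1

For a smooth function $F$ on the circle, define the seminorm
$$[F]=\sum_{b\text{ dyadic}}\sqrt b\,\|\nabla_bF\|_1.$$
It vanishes on constants and satisfies
$$[FG]\le\|F\|_\infty[G]+\|G\|_\infty[F].\tag{A.1}$$
For a polynomial $P$ of degree at most $N$, where $N\ge1$, Bernstein's inequality states that $\|P'\|_1\le N\|P\|_1$. Hence $\|\nabla_bP\|_1\le\min\{2,\pi N/b\}\|P\|_1$, and summing over $b$ gives
$$[P]\lesssim\sqrt N\,\|P\|_1.\tag{A.2}$$
For $D(z)=\prod_{i=1}^r(1-\lambda_iz)$ with $0<|\lambda_i|<1$, define on the circle
$$\kappa_D(z)=\sum_{i=1}^r\frac{1-|\lambda_i|^2}{|1-\lambda_iz|^2}.$$

We first construct a rational function with the required zeros. We then cancel its poles.

**Lemma A.1.** Let $Q(z)=\prod_{l=1}^s(1-\zeta_lz)$ with $0<|\zeta_l|\le1$, and let $0<\eta\le1/(2s^2)$. There exist $D$ as above, of degree $r\le5s$, and a multiple $Q_1$ of $Q$ of degree $r$, such that $H=Q_1/D$ satisfies
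$$\|H\|_\infty\le1,\qquad[H]+\|1-H\|_2\lesssim s\sqrt\eta,\qquad\|\kappa_D\|_\infty\lesssim1/\eta.$$

*Proof.* Write $\zeta_l=|\zeta_l|e^{-i\omega_l}$. Frequencies are counted with multiplicity.

**Step 1: local cluster sizes.** Let $\nu_l\in[s]$ be the largest integer $\nu$ such that at least $\nu$ frequencies lie within distance $\nu^{3/2}\eta$ of $\omega_l$. We claim that for every $\theta$,
$$\sum_{l=1}^s\frac1{\nu_l\eta+|\theta-\omega_l|}\le\frac7\eta.\tag{A.3}$$

Relabel so that $d_l=|\theta-\omega_l|$ is non-decreasing. Let $K$ be the largest index with $2d_K\le K^{3/2}\eta$, or $0$ if there is none. The first $K$ frequencies are within $K^{3/2}\eta$ of each other, so $\nu_l\ge K$ for $l\le K$. These terms contribute at most $1/\eta$. The remaining terms contribute at most $\sum_l2l^{-3/2}/\eta\le6/\eta$.

**Step 2: groups.** Among the unassigned indices, choose a *leader* $l$ with the largest $\nu_l$. Form a group $G$ from all unassigned $i$ with $|\omega_i-\omega_l|\le2\nu_l^{3/2}\eta$, and set $\nu_G=\nu_l$ and $\omega_G=\omega_l$. Repeat until all indices are assigned. Then
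$$\nu_i\le\nu_G\ \ (i\in G),\qquad|G|<2\nu_G,\qquad\sum_G\nu_G\le s.\tag{A.4}$$

The first property holds by construction. The second follows from the maximality of $\nu_l$, since $2\nu_l^{3/2}\le(2\nu_l)^{3/2}$. For the third, the arcs of radius $\nu_G^{3/2}\eta$ around the leaders are disjoint, and each contains at least $\nu_G$ frequencies.

**Step 3: notch filters.** For $0<a\le1/2$ and $\zeta=|\zeta|e^{-i\omega}$ with $|\zeta|\le1$, let
$$T_{a,\zeta}(z)=\Big(1-\frac a2\Big)\frac{1-\zeta z}{1-(1-a)\zeta z},\qquad\text{so that}\qquad1-T_{a,\zeta}(z)=\frac a2\cdot\frac{1+\zeta z}{1-(1-a)\zeta z}.$$
For $|u|=1$,
$$|1-(1-a)u|^2=a^2+(1-a)|1-u|^2\ge(1-a/2)^2|1-u|^2.$$
The maximum principle then gives $\|T_{a,\zeta}\|_\infty\le1$.

At $z=e^{i\theta}$, the denominator has modulus at least $\max\{a,|\theta-\omega|/\pi\}$. Therefore
$$|1-T_{a,\zeta}|\lesssim\frac a{a+|\theta-\omega|},\qquad|T_{a,\zeta}'|\lesssim\frac a{(a+|\theta-\omega|)^2}.\tag{A.5}$$
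If $|\zeta|=1$, we also have $|T_{a,\zeta}|\le|\theta-\omega|/a$.

**Step 4: one group.** Fix $G$ and put $\nu=\nu_G$, $\alpha=\nu\eta$ and $\beta=\nu^2\eta\le1/2$. Define
$$H_G=\big(T_{\beta,e^{-i\omega_G}}\big)^4\prod_{l\in G}T_{\alpha,\zeta_l}.$$
The narrow notches supply the zeros, and the wide one damps their oscillation. With $\Delta=|\theta-\omega_G|$, we claim that
$$|1-H_G|\lesssim\frac\beta{\beta+\Delta},\qquad|H_G'|\lesssim\frac\beta{(\beta+\Delta)^2}.\tag{A.6}$$

Let $R=4\nu^{3/2}\eta\le4\beta$. If $\Delta\ge R$, then $|\theta-\omega_l|\ge\Delta/2$ for all $l\in G$. All factors are bounded by one, so in this case (A.5) gives
$$|1-H_G|\lesssim(\beta+\nu\alpha)/\Delta\lesssim\beta/\Delta.$$
Together with $|1-H_G|\le2$, this proves the first bound.

For the second bound, the product rule gives
$$|H_G'|\lesssim\frac\beta{(\beta+\Delta)^2}+\min\{1,\Delta/\beta\}^4\sum_{l\in G}\frac\alpha{(\alpha+|\theta-\omega_l|)^2}.$$
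If $\Delta\le R$, the last term is at most $(R/\beta)^4\cdot2\nu/\alpha=512/\beta$. If $\Delta>R$, it is $\lesssim\min\{1,\Delta/\beta\}^2\beta/\Delta^2$. In both cases it is $\lesssim\beta/(\beta+\Delta)^2$. This proves (A.6).

The first bound in (A.6) gives $\|1-H_G\|_2\lesssim\sqrt\beta$. To bound $[H_G]$, let $\epsilon=\pi/b$.

- If $\epsilon\le\beta$, then $\|\nabla_bH_G\|_1\le\epsilon\|H_G'\|_1\lesssim\epsilon$.
- If $\epsilon>\beta$, use the first bound in (A.6) on $\{\Delta\le2\epsilon\}$ and the second on its complement. This gives $\|\nabla_bH_G\|_1\lesssim\beta\log(4\epsilon/\beta)$.

Multiplying by $\sqrt b$ and summing over dyadic $b$ yields $[H_G]\lesssim\sqrt\beta=\nu_G\sqrt\eta$.

**Step 5: all groups.** Let $H=\prod_GH_G$. It has at most $5s$ linear fractional factors, and its numerator is a multiple of $Q$. By (A.1), (A.4) and $|1-H|\le\sum_G|1-H_G|$,
$$[H]+\|1-H\|_2\lesssim\sum_G\nu_G\sqrt\eta\le s\sqrt\eta.$$

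Finally, $\kappa_D(z)\le2\sum_i|1-\lambda_iz|^{-1}$. Attach each narrow notch to its own index $l$, and each wide notch to its leader. Every index $l$ receives at most five factors, each centered at $\omega_l$ and of width $a\ge\nu_l\eta$. The denominator bound in Step 3 and (A.3) give $\kappa_D\lesssim1/\eta$. ∎

**Lemma A.2.** Let $D$ be as above, of degree $r\ge1$, and let $N\ge16\|\kappa_D\|_\infty$ be an integer. There is a multiple $p$ of $D$, of degree less than $N$, with $\|p\|_\infty\le1$ and $\|1-p\|_2^2\le2r/N$.

*Proof.* Integrals are over the circle with the uniform probability measure. Since $\int\kappa_D=r$, we have $r\le N/16$. Let
$$\widetilde D(z)=\prod_i(z-\bar\lambda_i),\qquad\mathcal K=\{P/D:\deg P<r\}.$$
On the circle, $\Theta=\widetilde D/D$ has modulus one, and its argument has derivative $\kappa_D$.

Take $f=P/D=\sum_{j\ge0}f_jz^j\in\mathcal K$. On the circle, $g=\bar z\,\Theta\bar f$ equals $z^{r-1}\bar P/D$. It therefore lies in $\mathcal K$ and has no negative Fourier modes. Hence
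$$0\le-i\int\bar g\,g'=\int(\kappa_D-1)|f|^2-\sum_jj|f_j|^2,$$
which gives
$$\sum_j(j+1)|f_j|^2\le\frac N{16}\|f\|_2^2.$$

Let $f^N=\sum_{j<N}f_jz^j$. The last display implies $\|f^N\|_2^2\ge\frac{15}{16}\|f\|_2^2$. For $|z|=1$, Cauchy–Schwarz gives
$$|f^N(z)|^2\le\sum_{j<N}\frac1{N/16+j+1}\cdot\sum_j\Big(\frac N{16}+j+1\Big)|f_j|^2\le\frac{N\log17}8\|f\|_2^2\le\frac N2\|f^N\|_2^2.$$

The space $V=\{f^N:f\in\mathcal K\}$ thus has dimension $r$. Choose an orthonormal basis $e_1,\dots,e_N$ of the polynomials of degree less than $N$, whose first $r$ elements span $V$. Put $\Phi=N^{-1}\sum_{i\le r}|e_i|^2$. On the circle,
$$\Phi(z)=\max_{0\ne h\in V}\frac{|h(z)|^2}{N\|h\|_2^2}\le\frac12,\qquad\int\Phi=\frac rN,\qquad1-\Phi=\frac1N\sum_{i>r}|e_i|^2.$$

For $i>r$, the polynomial $e_i$ is orthogonal to $V$, and hence to $\mathcal K$. If $\lambda$ occurs more than $j$ times among $\lambda_1,\dots,\lambda_r$, then $z^j/(1-\lambda z)^{j+1}\in\mathcal K$. The inner product of $e_i$ with this function is the $j$-th Taylor coefficient of $e_i$ at $\bar\lambda$. Thus $\widetilde D$ divides $e_i$.

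Since $|\widetilde D|=|D|$ on the circle, $(1-\Phi)/|D|^2$ is a strictly positive trigonometric polynomial of degree at most $N-1-r$. By the Fejér–Riesz theorem it equals $|q|^2$, where $q$ is a polynomial of degree at most $N-1-r$ with no zeros in the closed disc and $q(0)>0$.

Let $p=Dq$. Then $|p|^2=1-\Phi\le1$ on the circle. As $p$ has no zeros in the closed disc and $\Phi\le1/2$,
$$\log p(0)=\frac12\int\log(1-\Phi)\ge-\int\Phi=-\frac rN.$$
Therefore $\|1-p\|_2^2\le2-2p(0)\le2r/N$. ∎

*Proof of Theorem 3.1.* No implied constant below depends on $A$, which we take large at the end. After multiplying $Q$ by a power of $1-z$, we may assume $\deg Q=s$. Recall that $s/\sqrt n=m^{-1/2}$.

**Cancelling the poles.** Let $N=n/8$. Apply Lemma A.1 with $\eta=C_1/n$, where the universal constant $C_1$ is large enough that $\|\kappa_D\|_\infty\le N/16$. The condition $\eta\le1/(2s^2)$ holds if $A\ge2C_1$.

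Take $p$ from Lemma A.2 and put $g=p(2-p)=1-(1-p)^2$. Then
$$\|g\|_\infty\le3,\qquad\|1-g\|_1\lesssim s/n,\qquad\|1-g\|_2\le2\|1-p\|_2\lesssim m^{-1/2}.$$
By (A.2), $[g]\lesssim m^{-1/2}$. Since $D$ divides $g$, the product $E=Hg$ is a polynomial of degree at most $2N$ that is divisible by $Q$. It satisfies
$$\|E\|_\infty\le3,\qquad[E]+\|1-E\|_2\lesssim m^{-1/2}.$$

**Normalizing and squaring.** For large $A$ we have $|1-E(0)|\le\|1-E\|_2\le1/2$. Let $v=1-E/E(0)$ and $w=v^2$. Then $w(0)=0$, $\deg w\le n/2$, and $Q$ divides $1-w=(1-v)(1+v)$. Since $\|v\|_\infty\le7$ and $[v]+\|v\|_2\lesssim m^{-1/2}$,
$$\|w\|_\infty\lesssim1,\qquad\|w\|_1\lesssim1/m,\qquad[w]\lesssim m^{-1/2}.\tag{A.7}$$

**Removing the first lags.** Let $h=\lfloor m/A\rfloor\ge1$ and $\rho=e^{-1/h}$. We have $|w_\tau|\le\|w\|_1$ for all $\tau$. For large $A$, it follows that $|w(z)|\le h\|w\|_1\le1/2$ whenever $|z|\le\rho$.

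Expand $w/(1-w)=\sum_{\tau\ge1}c_\tau z^\tau$ and put $F(z)=\sum_\tau c_\tau\rho^\tau z^\tau$. Then $\|F\|_\infty\le1$ and $\|F\|_1\le2\|w(\rho\,\cdot)\|_1\le2\|w\|_1$.

Fix a smooth function $\chi$ supported in $[-1,2]$ with $\chi(x)=e^x$ on $[0,1]$. Write $\chi(x)=\int_{\mathbb R}\widehat\chi(y)e^{ixy}\,dy$, where $\widehat\chi$ is integrable. Define
$$J(z)=\sum_\tau\chi(\tau/h)c_\tau\rho^\tau z^\tau=\int_{\mathbb R}\widehat\chi(y)F(e^{iy/h}z)\,dy.$$
This polynomial has degree at most $2h\le n/2$. The integral formula gives $\|J\|_\infty\lesssim1$ and $\|J\|_1\lesssim1/m$. By (A.2), $[J]\lesssim m^{-1/2}$.

The coefficients of $J$ agree with those of $w/(1-w)$ through degree $h$. Hence
$$\widetilde w=1-(1-w)(1+J)=w-J+wJ$$
has no terms of degree at most $h$. It has degree at most $n$, it satisfies (A.7), and $Q$ divides $1-\widetilde w$.

**Real coefficients and the grid.** Conjugating the coefficients preserves the three quantities in (A.7). It also preserves divisibility by the real polynomial $Q$. We may therefore replace the coefficients of $\widetilde w$ by their real parts.

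For a polynomial $P$ of degree at most $n$, compare each grid value with the average over the adjacent arc. With Bernstein's inequality, this gives
$$\|P\|_{1,n}\le\|P\|_1+\frac\pi{2n}\|P'\|_1\le3\|P\|_1.$$
Thus $\|\widetilde w\|_\star\le3m\|\widetilde w\|_1+3\sqrt m\,[\widetilde w]\lesssim1$. For large $A$, we conclude that $\widetilde w\in\mathcal W_m$. ∎

### A.2 Proof of Lemma 3.1

For dyadic $b\le2n$, rotation by $\pi/b$ preserves $\Gamma_n$. Hence
$$\|vw\|_\star\le\|v\|_{\infty,n}\|w\|_\star+\|w\|_{\infty,n}\|v\|_\star.$$
It follows that $\|u\|_\star\le3A^2$ and $\|u\|_{\infty,n}\le2A^2$. Also $u(0)=0$ and $\deg u\le2n<|\Gamma_n|$, so Fourier inversion and Parseval's identity hold on $\Gamma_n$.

The coefficients of $\nabla_bu$ are $u_\tau(e^{i\pi\tau/b}-1)$, and $|e^{i\pi\tau/b}-1|\ge1$ for $b/2<\tau\le b$. The intervals $(0,m]$ and $(b/2,b]$, for $b=2m,\dots,2n$, partition $(0,2n]$. Therefore
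$$\xi[u]=\frac1{4n}\sum_{z\in\Gamma_n}\Big(u(z)S_m(z)+\sum_{b=2m,\dots,2n}\nabla_bu(z)S_b(z)\Big),$$
which gives $|\xi[u]|\le\|u\|_\star\,\Xi_m$.

Next, $\|F\|_{2,n}^2\le\|F\|_{\infty,n}\|F\|_{1,n}$ for every $F$. So $\|u\|_{2,n}\lesssim m^{-1/2}$ and $\|\nabla_bu\|_{2,n}\lesssim(mb)^{-1/4}$. Applying Cauchy–Schwarz on each interval,
$$\sum_\tau|u_\tau|\le\sqrt m\,\|u\|_{2,n}+\sum_{b=2m,\dots,2n}\sqrt b\,\|\nabla_bu\|_{2,n}\lesssim1+\sum_{b=2m,\dots,2n}(b/m)^{1/4}\lesssim\sqrt s.\qquad∎$$

### A.3 Proof of Theorem 3.2

Consider a sum $\sum_\tau c_\tau\xi_{t-\tau}$ of at most $b$ terms, with real coefficients $|c_\tau|\le1$. It satisfies the inequality in Assumption 3.1 with $(\sigma^2,M)$ replaced by $(b\sigma^2/B,M/B)$. The sub-gamma tail bound (Boucheron et al., 2013, Section 2.4) gives
$$\mathbb P\Big(\Big|\sum_\tau c_\tau\xi_{t-\tau}\Big|>\sigma\sqrt{2bx/B}+Mx/B\Big)\le2e^{-x}.\tag{A.8}$$

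For each $m\in\mathcal M$, the real and imaginary parts of the terms in $\Xi_m$ form at most $4k_m^2$ such sums. Take $x=5\Lambda_m$. The total failure probability is at most
$$\sum_{m\in\mathcal M}8k_m^2\Big(\frac\delta{2k_m}\Big)^5\le\delta.$$
Since $b\ge m$, on the complementary event we have
$$\Xi_m\lesssim\sigma\sqrt{\frac{\Lambda_m}{Bm}}+\frac{M\Lambda_m}{Bm}\qquad\text{for all }m\in\mathcal M.$$
By Lemma 3.2, for large $C_0$ the hypothesis of Lemma 3.3 holds with $\beta(m)=C\sqrt s\,\phi_s(t,k_m)$.

Given $k\in[t]$, take the largest $m\in\mathcal M$ with $k_m\le k$. If $m>1$, then $k\le4s^2m$. If $m=1$, then $k\le4As^2$. In both cases,
$$1/m\lesssim s^2/k,\qquad\phi_s(t,k_m)\le\phi_s(t,k),\qquad\Lambda_m\le\log(2k/\delta).$$
Lemma 3.3 now gives the theorem. ∎

The event above depends only on the true $\sigma$. On that event, the conclusion remains valid if any data-dependent $\widehat\sigma\ge\sigma$ is used in both the algorithm and the bound.

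## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4.1

Define $\Xi_m$ with an additional supremum over $f$. The filter $w^*$ in the proof of Lemma 3.2 depends only on $Q$, so one filter serves all $f$. Lemmas 3.2 and 3.3 therefore hold in the supremum norm, with $\phi_s^{\mathcal F}$ in place of $\phi_s$. It remains to replace (A.8).

Let $W=\sup_f|\sum_\tau c_\tau\xi_{t-\tau}(f)|$, with at most $b$ terms and real $|c_\tau|\le1$. For a $[0,1]$-valued class of pseudo-dimension $d$, the expected supremum of a Rademacher sum over any $N$ points is $O(\sqrt{dN})$. This standard fact follows from Dudley's entropy integral and the packing bound of Haussler (1995).

Symmetrization and the contraction principle do not require identical distributions. They give $\mathbb EW\lesssim\sqrt{db/B}$. The variable $W$ depends on at most $bB$ samples, and each changes it by at most $1/B$. By the bounded differences inequality,
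$$W\lesssim\sqrt{b(d+x)/B}$$
with probability at least $1-e^{-x}$.

The union bound and the choice of $m$ in Appendix A.3 now prove the first claim. The second follows from $L_t(\widehat f)-\inf_{\mathcal F}L_t\le2\sup_f|\widehat L(f)-L_t(f)|$. ∎

### B.2 Proof of Theorem 4.2

Fix a pair $(f,f')$ and let $D=\|f-f'\|_P$. The variable $(f-f')^2(X)$ lies in $[0,4]$, has mean $D^2$, and has variance at most $4D^2$. By Bernstein's concentration inequality, with probability at least $1-\delta'$ its sample mean differs from $D^2$ by at most
$$D\sqrt{8\gamma}+8\gamma/3\le D^2/2+7\gamma.$$
In that case $D^2\le\widehat D^2\le3D^2+28\gamma$.

The loss difference equals $(f-f')(X)\,\big((f+f')(X)-2Y\big)$. It lies in $[-4,4]$ and has variance at most $16D^2$. So Assumption 3.1 holds with $\sigma=4D$ and $M=8/3$. Its mean in period $j$ is
$$\Delta_j(f,f')=\|f\|_P^2-\|f'\|_P^2-2\langle f-f',f_j^*\rangle_P.$$
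Replace $f_j^*$ by a sequence $g_j$ that obeys the recurrence $Q$. The result belongs to $\mathcal X_{(1-z)Q}$. Thus the bias of order $2s$ is at most $2D\phi_s^*(t,k)$.

Let $r$ be a sufficiently large constant times the right-hand side of the theorem. Apply Theorem 3.2 at the minimizing $k$, using the final comment of Appendix A.3 and $\sqrt\gamma\lesssim r$. A union bound shows that with probability at least $1-\delta$,
$$|\widehat\Delta(f,f')-\Delta_t(f,f')|\le r\|f-f'\|_P+r^2\qquad\text{for all }f,f'.$$

Write $e(f)=\|f-f_t^*\|_P$. Then $\Delta_t(f,f')=e(f)^2-e(f')^2$ and $\|f-f'\|_P\le e(f)+e(f')$. Let $f_0$ minimize $e$, and put $e_0=e(f_0)$. For every $f'$,
$$\widehat\Delta(f_0,f')\le\big(e_0+e(f')\big)\big(r+e_0-e(f')\big)+r^2\le2re_0+2r^2.$$
Indeed, the product is negative if $e(f')>e_0+r$, and is at most $(2e_0+r)r$ otherwise.

By the definition of $\widehat f$, the same bound holds for $\widehat\Delta(\widehat f,f_0)$. Hence
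$$\big(e(\widehat f)+e_0\big)\big(e(\widehat f)-e_0-r\big)\le2re_0+3r^2.$$
If $e(\widehat f)>e_0+3r$, the left side exceeds $2r(2e_0+3r)$, a contradiction. ∎

## Appendix C: Proofs for Section 5

We use one auxiliary polynomial. For $k\ge s^2$, define $p_k$ by
$$p_k(k\sin^2\theta)=\Big(\frac{\sin s\theta}{s\sin\theta}\Big)^2.$$
It has degree $s-1$ and $p_k(0)=1$. For $0<\tau\le k$ it satisfies $0\le p_k(\tau)\le\min\{1,k/(s^2\tau)\}$. Consequently
$$\sum_{\tau=0}^{k-1}p_k(\tau)^2\le1+\frac{2k}{s^2}\le\frac{3k}{s^2}.\tag{C.1}$$

### C.1 Proof of Theorem 5.1

**Upper bounds.** Use the largest $m\in\mathcal M$. The resulting filter does not depend on $\delta$, and the bias is zero. Integrate the tail bounds of Appendices A.3 and B.1 over $\delta$. Both observation models for assessment satisfy Assumption 3.1 with $(\sigma,M)=(1,0)$.

**Unknown frequencies.** We use the mixture method for sparse linear functionals (see Collier et al., 2017). Let
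$$r=\Big\lfloor\frac{s-1}2\Big\rfloor\ge\frac s4,\qquad q=\Big\lfloor\frac{\lfloor(t-1)/2\rfloor}r\Big\rfloor\ge\frac t{4s},\qquad a^2=\frac2{Bt}\log\Big(1+\frac q{4r}\Big).$$
Choose $r$ disjoint sets of $q$ integers in $[1,t/2)$. Draw $\nu_l$ uniformly from the $l$-th set, independently over $l$, and put
$$x_{t-\tau}=a\sum_{l=1}^r\cos(2\pi\nu_l\tau/t).$$
This is a pattern of order $s$, even after adding a constant. It satisfies $|x_j|\le ra\le1/2$ and
$$x_t=ra\gtrsim s\sqrt{\frac{\log(1+t/s^2)}{Bt}}.$$

Let $\mathbb P_\pm$ be the law of the data with means $\pm x$, averaged over the frequencies. Let $\mathbb P_0$ be the law with zero means. In both observation models, the likelihood ratios for means $x$ and $x'$ have inner product at most $\exp(B\sum_{j=1}^tx_jx_j')$ under $\mathbb P_0$. For $\pm1$ observations this follows from $1+u\le e^u$.

By orthogonality of the cosines, $\sum_jx_jx_j'=\frac{a^2t}2\,\#\{l:\nu_l=\nu_l'\}$. Hence
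$$1+\chi^2(\mathbb P_\pm\,\|\,\mathbb P_0)\le\Big(1+\frac{e^{Ba^2t/2}-1}q\Big)^r\le e^{1/4}.$$
Thus $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\sqrt{e^{1/4}-1}<0.6$. Every procedure therefore gets the sign of $\mu_t$ wrong with probability at least $1/5$ under one of the two mixtures. This proves the lower bound for $\mathfrak R_{\rm assess}$.

For selection, put all covariate mass on a point where $\mathcal F$ realizes both labels, and use the $\pm1$ observations as labels. A wrong sign costs excess risk $ra$. So the same lower bound holds for $\mathfrak R_{\rm select}$.

**Trends.** Let $X$ be uniform on $d$ shattered points, labelled $1,\dots,d$. For $\varepsilon\in\{\pm1\}^d$, define $\mathcal P_j$ by
$$\mathbb E[Y\mid X=i]=a\,\varepsilon_i\,p_t(t-j),\qquad a=\min\Big\{\frac12,\ \frac s5\sqrt{\frac d{Bt}}\Big\}.$$
Every risk sequence belongs to $\mathcal X_{(1-z)^s}$. The excess risk of $f$ at time $t$ is $a/d$ times the number of $i$ with $f(i)\ne\varepsilon_i$.

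For $|u|\le1/2$, the Kullback–Leibler divergence between $\pm1$ variables with means $u$ and $-u$ is at most $4u^2$. By (C.1), flipping one $\varepsilon_i$ changes the law of the data by a divergence of at most $12Ba^2t/(s^2d)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Assouad's lemma then shows that, for uniformly random $\varepsilon$, each sign is mistaken with probability at least $1/4$. Hence $\mathfrak R_{\rm select}\ge a/4$. Combining the two lower bounds finishes the proof. ∎

### C.2 Proof of Proposition 5.1

In each part we construct two mean sequences whose data laws have Kullback–Leibler divergence at most $1/2$. Under one of them, the error is at least half the gap between the two values of $\mu_t$, with probability at least $1/4$.

(a) Take $\mu_j=0$ for $j<t$ and $\mu_t=\pm a$, where $a=1/(2\sqrt B)$. The divergence is $2Ba^2=1/2$.

Let $r=\lfloor(s-1)/2\rfloor$, and draw $\omega_1,\dots,\omega_r$ independently and uniformly from $[0,2\pi)$. By Hoeffding's inequality and a union bound, some realization satisfies
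$$\max_{1\le\tau<t}\Big|\frac1r\sum_{l=1}^r\cos(\omega_l\tau)\Big|\le\sqrt{\frac{2\log(2t)}r}.$$
The patterns $x_{t-\tau}=\pm\frac ar\sum_l\cos(\omega_l\tau)$ show that $\phi_s(t,t)\le a\sqrt{2\log(2t)/r}$.

(b) Take $\mu_j=a\,p_k(t-j)$ for all $j$, where $a=s/\sqrt{3Bk}$. Let the second sequence agree with it for $j\le t-k$ and vanish afterwards. By (C.1), the divergence is at most $1/2$. The two values at time $t$ differ by $a$. ∎
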